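\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{alem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vell}{\bm{\ell}}
\newcommand{\vm}{\bm{m}}
\newcommand{\scope}{\mathsf{sc}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Smax}{S_{\max}}
\newcommand{\Kmax}{K_{\max}}

\title{How to Marginalize Squared Unitary Circuits\\ Without Expanding Them}
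\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unitary circuits carry the canonical forms of tree tensor networks over to more general computational graphs.
Loconte, Javaloy and Vergari gave conditions under which every marginal of a squared unitary circuit can be computed by squaring only the layers that mix observed and marginalized variables.
However, their proof expands sub-circuits into polynomials, reorders Kronecker products with commutation matrices, and analyzes each kind of layer twice.
We give a self-contained proof of about one page that needs none of these steps.
We obtain the required cancellations by freezing all variables but one, and what remains is a single recursion on Gram matrices.
The proof works under a weaker hypothesis and gives a finer time bound.
Their normalization theorem and their linear-time theorem for orthogonal circuits follow in a few lines each.
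\end{abstract}

\section{Introduction}\label{sec:introduction}

Tensor networks (TNs) and circuits describe a complex function $c$ of many variables $\vX$ through nested sums and products.
The modulus square $|c|^2$ is then an unnormalized distribution, known as a Born machine or a squared probabilistic circuit \citep{cheng2019tree,loconte2024subtractive}.
Inference in these models rests on the marginals
\begin{equation}\label{eq:marginal}
    p(\vy)=\int_{\dom(\vZ)}|c(\vy,\vz)|^2\di\vz,
    \qquad \vZ\subseteq\vX,\quad \vY=\vX\setminus\vZ .
\end{equation}
These take quadratic time when $c$ is structured-decomposable, i.e., when all its products follow one hierarchical partitioning of $\vX$.
For general smooth and decomposable circuits they are \textsf{\#P}-hard \citep{vergari2021compositional}.

Recently, \citet{loconte2026square} introduced \emph{unitary} circuits, which have orthonormal input functions and semi-unitary weights but need not be structured-decomposable.
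Their theory leads up to a marginalization theorem (their Thm.~3).
It says that layers depending only on $\vZ$ cost nothing, layers depending only on $\vY$ cost their size, and only the remaining layers incur a quadratic cost.

Their proof has three stages.
First, cross terms at a sum are shown to vanish by expanding two sub-circuits over all their induced sub-circuits and integrating the product term by term.
Second, a case analysis on flattened Kronecker products shows that $|c|^2$ is normalized.
Third, another case analysis handles a general $\vZ$.
Here, we replace the first stage by an observation about one variable, and we read the second off a short form of the third.

\textbf{Our contributions} are as follows.
\textbf{(i)} We prove the marginalization theorem at full strength, using only linearity and Fubini's theorem (\S\ref{sec:marginalization}).
\textbf{(ii)} The proof needs the disjointness condition for just one marginalized variable per sum layer, and it replaces the squared layer size by size times width (\S\ref{sec:marginalization}).
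\textbf{(iii)} We deduce Thms.~1 and~2 of \citet{loconte2026square}, each of which had an inductive proof of its own (\S\ref{sec:partition}).
The circuit class and the algorithm are theirs; what we contribute is the shorter analysis.

\section{From Tensorized Circuits to Gram Matrices}\label{sec:background}

We begin with the circuit model and the conditions placed on it.

\begin{defn}[Tensorized circuit \citep{loconte2025what}]\label{defn:circuit}
A \emph{tensorized circuit} $c$ over $\vX$ is a directed acyclic graph of \emph{layers}.
A layer $\vell$ is a column vector of $K_{\vell}$ complex functions, its \emph{units}, of a set of variables $\scope(\vell)$, its \emph{scope}.
\begin{itemize}[itemsep=0pt,topsep=0pt]
    \item An \emph{input layer} consists of square-integrable functions of a single variable.
    \item A \emph{product layer} with inputs $\vell_1,\ldots,\vell_N$ computes $\vell_1\circ\cdots\circ\vell_N$, where $\circ$ is either the Hadamard product $\odot$ or the Kronecker product $\otimes$.
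    \item A \emph{sum layer} with inputs $\vell_1,\ldots,\vell_N$ and weights $\vW=[\vW_1\cdots\vW_N]$ computes $\sum_i\vW_i\vell_i$.
\end{itemize}
In the last two cases $\scope(\vell)=\bigcup_i\scope(\vell_i)$.
The layers \emph{below} $\vell$ are those of the sub-circuit rooted in $\vell$, including $\vell$.
Every layer is below the \emph{output layer}, which has scope $\vX$ and whose only unit is $c$.
\end{defn}

We call $K_{\vell}$ the \textbf{width} of $\vell$.
Its \textbf{size} $S_{\vell}$ counts the scalar connections entering it, so it is $NK_{\vell}$ for a product layer and $K_{\vell}\sum_iK_{\vell_i}$ for a sum layer.
In both cases $S_{\vell}\geq K_{\vell}$ and $S_{\vell}\geq\sum_iK_{\vell_i}$.
For an input layer we set $S_{\vell}=K_{\vell}$, which is at most the size of any layer it feeds.
The largest width and size thus satisfy $\Kmax\leq\Smax$.

\begin{defn}[Smoothness and decomposability \citep{darwiche2002knowledge}]
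A circuit is \emph{smooth} if the inputs of each sum layer have equal scopes, and \emph{decomposable} if the inputs of each product layer have pairwise disjoint scopes.
\end{defn}

\textbf{Unitarity.}
We say that a variable $X\in\scope(\vell)$ \emph{separates} a sum layer $\vell$ if no input layer over $X$ is below both $\vell_i$ and $\vell_j$ with $i\neq j$.
The four conditions of \citet{loconte2026square} then read as follows.
\begin{enumerate}[label=\textbf{(U\arabic*)},itemsep=0pt,topsep=0pt,leftmargin=32pt]
    \item For each variable $X$, the units of all input layers over $X$ together form an orthonormal family.
    \item Each sum layer is separated by some variable in its scope.
    \item The weights of each sum layer satisfy $\vW\vW^\dagger=\sum_i\vW_i\vW_i^\dagger=\vI$.
    \item Each sum layer is separated by every variable in its scope.
\end{enumerate}

From now on we fix $\vZ\subseteq\vX$ and an assignment $\vy$ to $\vY=\vX\setminus\vZ$.
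The symbol $\int\cdot\di\vz$ means that we set the variables of $\vY$ to $\vy$ and integrate entrywise over those variables of $\vZ$ that are in the scope of the integrand.
If there are none, no integration takes place.

\begin{defn}[Gram matrix and cross terms]
The \emph{Gram matrix} of a layer $\vell$ is $\vG_{\vell}=\int\vell\vell^\dagger\di\vz$.
The \emph{cross terms} of a smooth sum layer are the matrices $\int\vell_i\vell_j^\dagger\di\vz$ with $i\neq j$.
\end{defn}

The Gram matrix of the output layer is the number $p(\vy)$ in Eq.~\eqref{eq:marginal}.
In the next section we compute it.

\section{Marginalization via a Single Recursion}\label{sec:marginalization}

Suppose we freeze every variable except $X$.
A product unit can then only rescale its one factor that depends on $X$, and a sum unit can only take linear combinations.
So no unit depending on $X$ leaves the span of the input functions over $X$ below it, however the products partition the other variables.
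If $X\in\vZ$ separates a sum layer, the spans belonging to its inputs are orthogonal and its cross terms vanish.
The Gram matrices therefore obey
\begin{equation}\label{eq:recursion}
    \vG_{\vell}=\vG_{\vell_1}\circ\cdots\circ\vG_{\vell_N}\quad\text{(product layers)},
    \qquad
    \vG_{\vell}=\sum\nolimits_i\vW_i\vG_{\vell_i}\vW_i^\dagger\quad\text{(such sum layers)}.
\end{equation}
Under (U3), both rules send identity matrices to an identity matrix, so normalization needs no separate analysis.
We formalize this below, writing $\phi_{\vY}$ and $\phi_{\vZ}$ for the sets of layers whose scope meets $\vY$ and $\vZ$, respectively.

\begin{thm}\label{thm:main}
Let $c$ be a smooth and decomposable tensorized circuit over $\vX$ satisfying \textup{(U1)} and \textup{(U3)}.
Let $\vZ\subseteq\vX$ and $\vY=\vX\setminus\vZ$, and assume that
\begin{equation}\label{eq:star}
    \text{each sum layer in $\phi_{\vZ}$ is separated by some variable in $\vZ$.}\tag{$\star$}
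\end{equation}
Then \textup{(a)} $\vG_{\vell}=\vI$ whenever $\scope(\vell)\subseteq\vZ$, and \textup{(b)} $p(\vy)$ can be computed in time
\[
    \calO\big(|\phi_{\vY}\setminus\phi_{\vZ}|\,\Smax+|\phi_{\vY}\cap\phi_{\vZ}|\,\Kmax\Smax\big).
\]
In particular, under \textup{(U1--4)} every marginal takes time $\calO(|\phi_{\vY}\setminus\phi_{\vZ}|\,\Smax+|\phi_{\vY}\cap\phi_{\vZ}|\,\Smax^2)$.
\end{thm}

The last sentence is Thm.~3 of \citet{loconte2026square}.
The whole proof is in Apps.~\ref{app:cross}--\ref{app:main}.
As an example of the finer bound, take Hadamard products and $K\times K$ weights.
A layer in $\phi_{\vY}\cap\phi_{\vZ}$ is then charged $\calO(K^3)$ instead of $\calO(K^4)$.

\textbf{The relationship with the original proof.}
Tab.~\ref{tab:comparison} lists what replaces each of its ingredients.

\begin{table}[ht]
\centering\small
\caption{\textbf{Ingredients of the two proofs.} Appendix numbers refer to \citet{loconte2026square}.}\label{tab:comparison}
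\vspace{4pt}
\begin{tabular}{@{}p{0.14\linewidth}p{0.46\linewidth}p{0.32\linewidth}@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Cross terms & Induced sub-circuits, the product of two circuit polynomials, and a lift from units to layers (A.3, A.6) & Two orthogonal subspaces of functions of one variable\\[3pt]
Products & Separate binary Hadamard and Kronecker cases, with commutation matrices (A.5--A.7) & One entrywise identity for both products and any arity\\[3pt]
Sums & Vectorization identities and block matrices, worked out twice (A.6, A.7) & Linearity of the integral, used once\\[3pt]
Normalization & A prior theorem with its own four-case computation (A.6) & Substituting $\vI$ in Eq.~\eqref{eq:recursion}\\
\bottomrule
\end{tabular}
\end{table}

\section{From Marginals to Partition Functions}\label{sec:partition}

Taking $\vZ=\vX$ turns Eq.~\eqref{eq:marginal} into the partition function $Z=\int_{\dom(\vX)}|c(\vx)|^2\di\vx$, and turns \eqref{eq:star} into (U2).
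Following \citet{loconte2026square}, a smooth circuit is \emph{orthogonal} if any two distinct units feeding the same sum unit are orthogonal functions of their common scope.
Their Thm.~2 is the following.

\begin{cor}\label{cor:normalized}
A smooth and decomposable tensorized circuit satisfying \textup{(U1--3)} is orthogonal and has $Z=1$.
\end{cor}

Their Thm.~1 concerns scalar circuits, i.e., the case $\Kmax=1$, where the size $|c|$ is the number of edges.
At width one, Eq.~\eqref{eq:recursion} costs no more than evaluating the layer, up to a constant.

\begin{cor}\label{cor:linear}
The partition function of a smooth, decomposable and orthogonal scalar circuit $c$ can be computed in time $\calO(|c|)$.
\end{cor}

Both corollaries are proved in App.~\ref{app:corollaries}.

\section{Conclusion and Future Work}\label{sec:conclusion}

We derived the marginalization, normalization and linear-time theorems for squared circuits from one recursion.
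Each hypothesis has a visible role: (U1) and separation remove the cross terms, while (U1) and (U3) make the fully marginalized layers free.
Condition \eqref{eq:star} also identifies marginals that stay tractable when (U4) fails.
A natural next step is to design architectures that satisfy \eqref{eq:star} only for the marginals an application needs, such as those used to sample in a fixed variable order.

\clearpage
\appendix

\section{Proofs}\label{app:proofs}

\textbf{Assumptions.}
All circuits are smooth and decomposable, and each domain carries a $\sigma$-finite measure, e.g., the Lebesgue or the counting measure.
Square-integrability passes to linear combinations and to products over disjoint variables, so all integrals below converge absolutely and Fubini's theorem applies.
Arithmetic operations and evaluations of input functions take unit time, and time bounds are understood up to an additive constant.

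\subsection{One Variable is Sufficient to Cancel Cross Terms}\label{app:cross}

\begin{alem}\label{lem:cross}
Under \textup{(U1)}, if a variable $X\in\vZ$ separates a sum layer, then the cross terms of that layer vanish.
\end{alem}
\begin{proof}
Give arbitrary values to all variables other than $X$.
For a layer $\vm$ with $X\in\scope(\vm)$, let $V_{\vm}$ be the span of the units of the input layers over $X$ below $\vm$.
Every unit of $\vm$, as a function of $X$, lies in $V_{\vm}$.
This is clear for input layers, and it passes upwards: a sum unit is a linear combination of units having $X$ in their scope (smoothness), and a product unit is one such unit times a constant (decomposability).

Now let $\vell_i,\vell_j$, $i\neq j$, be inputs of the separated layer.
Then $V_{\vell_i}$ and $V_{\vell_j}$ are spanned by disjoint parts of an orthonormal family.
Hence the integral of $\vell_i\vell_j^\dagger$ over $X$ alone is zero, and it stays zero when we integrate over further variables.
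\end{proof}

\subsection{Propagating Gram Matrices}\label{app:recursion}

\begin{alem}\label{lem:recursion}
Eq.~\eqref{eq:recursion} holds at every product layer and at every sum layer whose cross terms vanish.
Given the matrices $\vG_{\vell_i}$, it can be evaluated in time $\calO(\Kmax S_{\vell})$.
\end{alem}
\begin{proof}
At a product layer, comparing entries gives $\vell\vell^\dagger=(\vell_1\vell_1^\dagger)\circ\cdots\circ(\vell_N\vell_N^\dagger)$.
Each entry is a product of $N$ functions of disjoint sets of variables, so its integral is the product of their integrals.
Computing all entries takes at most $NK_{\vell}^2=K_{\vell}S_{\vell}$ multiplications.

At a sum layer, $\vell\vell^\dagger=\sum_{i,j}\vW_i\vell_i\vell_j^\dagger\vW_j^\dagger$, and only the terms with $i=j$ survive integration.
The matrix products take $\sum_iK_{\vell}K_{\vell_i}(K_{\vell_i}+K_{\vell})\leq2\Kmax S_{\vell}$ multiplications and at most as many additions.
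\end{proof}

\subsection{The Marginalization Theorem}\label{app:main}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
By \eqref{eq:star} and the two lemmas, Eq.~\eqref{eq:recursion} holds at every sum or product layer in $\phi_{\vZ}$.

\textbf{(a)}
An input layer over a variable in $\vZ$ has $\vG_{\vell}=\vI$ by (U1).
By Eq.~\eqref{eq:recursion} this passes up to every layer with scope inside $\vZ$, because $\vI\circ\cdots\circ\vI=\vI$ and, by (U3), $\sum_i\vW_i\vW_i^\dagger=\vI$.

\textbf{(b)}
Visit the layers of $\phi_{\vY}$ bottom-up.
If $\vell\in\phi_{\vY}\setminus\phi_{\vZ}$, so are its inputs, and we compute the vector $\vell(\vy)$ in time $\calO(S_{\vell})$.
If $\vell\in\phi_{\vY}\cap\phi_{\vZ}$, it depends on at least two variables and is not an input layer.
We then compute $\vG_{\vell}$ by Eq.~\eqref{eq:recursion}, using for each of its inputs $\vm$
\begin{equation}\label{eq:cases}
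    \vG_{\vm}=
    \begin{cases}
        \vI & \text{if $\scope(\vm)\subseteq\vZ$, by (a),}\\
        \vm(\vy)\vm(\vy)^\dagger & \text{if $\scope(\vm)\subseteq\vY$, by definition,}\\
        \text{the matrix computed earlier} & \text{otherwise.}
    \end{cases}
\end{equation}
These matrices have $\sum_iK_{\vell_i}^2\leq\Kmax S_{\vell}$ entries in total, so by Lem.~\ref{lem:recursion} the visit takes time $\calO(\Kmax S_{\vell})$.
Finally, Eq.~\eqref{eq:cases} for the output layer gives $p(\vy)$.
Adding up the visits proves (b).

The last claim follows since (U4) implies \eqref{eq:star} for every $\vZ$, and $\Kmax\leq\Smax$.
\end{proof}

\textbf{A note on scope tests.}
Like \citet{loconte2026square}, we did not charge for deciding which layers lie in $\phi_{\vY}$ and $\phi_{\vZ}$.
Under (U4) this fits within the bound.
Indeed, (U4) and decomposability say that no input layer, and hence no layer, is below two inputs of the same layer, so the layers form a tree.
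Store with the circuit the parent of each layer and the list of input layers over each variable.
Walking up from each input layer over $\vY$ until a marked layer is met marks $\phi_{\vY}$ in time $\calO(|\phi_{\vY}|)$.
We then visit the marked subtree in post-order.
A marked layer lies outside $\phi_{\vZ}$ exactly when all its inputs, of which there are at most $S_{\vell}$, are marked and lie outside $\phi_{\vZ}$.

\subsection{Normalization and Linear-time Partition Functions}\label{app:corollaries}

\begin{proof}[Proof of Cor.~\ref{cor:normalized}]
Take $\vZ=\vX$, so that \eqref{eq:star} is (U2).
By Thm.~\ref{thm:main}(a) the units of each layer are orthonormal, and at the output layer this says $Z=1$.
Two distinct units feeding a sum unit are therefore orthogonal if they are in the same layer.
If they are in different layers, they are orthogonal by Lem.~\ref{lem:cross}.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:linear}]
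Take $\vZ=\vX$.
As in \citet{loconte2026square}, the integrals $\int|f|^2$ of the input functions are assumed to be available.
Orthogonality says that all cross terms vanish.
So Lem.~\ref{lem:recursion}, with $\Kmax=1$, computes all the other Gram matrices, and thus $Z$, in time $\calO(\sum_{\vell}S_{\vell})=\calO(|c|)$.
\end{proof}

\section{Related Work}\label{app:related}

\textbf{Unitary circuits.}
Conditions (U1--4) and the three theorems reproved here are due to \citet{loconte2026square}.
So is the algorithm: Eq.~\eqref{eq:recursion} is their recursion written without flattening, and their step for sum layers already uses this matrix form.
The factor $\Kmax\Smax$ thus comes from a finer count of the same computation.
Condition \eqref{eq:star} is a layer-wise analogue of their $\vZ$-basis decomposability for scalar units.
The split of the layers into three groups goes back to \citet{loconte2024faster}, who treat structured-decomposable circuits whose sum layers have one input, where no cross terms arise.
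We know of no other proof of the general case.

\textbf{Gram matrices in tensor factorizations.}
Computing inner products by a leaves-to-root recursion on matrices is standard for hierarchical Tucker tensors, see e.g.\ \citet{grasedyck2017distributed}.
That isometric subtrees contract to the identity is the principle behind the canonical forms of tree TNs \citep{shi2006tree,cheng2019tree}.
These works use a single hierarchical partitioning of the variables.
Lem.~\ref{lem:cross} is what lets us apply their reasoning when there are several.

\textbf{Multilinearity.}
Smooth and decomposable circuits are classically known to be linear in the input functions of each variable \citep{darwiche2003differential,martens2014expressive}.
The first half of the proof of Lem.~\ref{lem:cross} establishes this fact in the form of a subspace containment.

\textbf{Matrix-valued circuits.}
Positive unital circuits \citep{zuidberg2025quantum,goncalves2026mapping} propagate positive semidefinite matrices through identity-preserving maps, as Eq.~\eqref{eq:recursion} does.
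There the matrix recursion defines the model, so sums have no cross terms to begin with.
For a squared circuit their vanishing has to be proved, and it generally fails at sum layers that depend on no marginalized variable.

\end{document}
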